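# Optimal thin peristaltic pumps with unit wall speed follow elastic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Shelley posed the problem of minimizing the power of a two dimensional peristaltic pump at given area $A$ and flux $Q$, with walls that move at unit speed in the wave frame. At high flux their computations produce a bolus enclosed in a bag. We ask what the global minimum is, over channels of arbitrary shape and height. We find it to leading order as $q=A-Q\downarrow0$, assuming that $A$ is bounded, $Q/A$ is bounded away from zero, and $Re\,q^2\to0$. The least power, in viscous units, is asymptotic to $q$ times the least bending energy of an embedded periodic curve of length $A/q$. We solve this curve problem for every length: the optimum is Euler's wavelike elastica until its lobes touch, and an explicit self-touching curve afterwards. If $Q/A$ has a limit less than one, nearly optimal channels converge to this curve. At fixed area and Reynolds number the least power tends to zero as $Q\uparrow A$, like $64\pi^3\Gamma(1/4)^{-4}(A-Q)$. We also prove that at $A=0.4$, $Q\approx0.31$ and $Re=200$, a meandering channel needs less than a third of the power reported for the bag.

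## 1. Introduction

A peristaltic pump moves fluid by passing a wave along the walls of a channel. The classical theory prescribes the wave and computes the flow [1,2]. Walker and Shelley [3] treated the wave as the unknown and minimized the input power at given flux and area. Their algorithm searches for local minimizers. At high flux it gathers the fluid into a single rotating bolus, held in a bag. At moderate flux and low Reynolds number it also found a sinuous channel, which they noted is unexpected from long wavelength theory. Later numerical studies treated Stokes flow with a different wall speed [4] and the transport of particles [5]. We know of no earlier determination of the global minimum of the problem in [3] in any regime.

In this paper we ask how much power a prescribed flux really requires in that problem, and which shapes achieve it. Let $W_*$ be the least power in viscous units, and let $q=A-Q$ be the flux in the wave frame. We prove that

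$$W_*=(1+o(1))\,q\,\mathcal E(A/q)\qquad\text{as }q\downarrow0,$$

provided $A$ is bounded, $Q/A$ is bounded away from zero, and $Re\,q^2\to0$. Here $\mathcal E(\ell)$ is the infimum of $\int\kappa^2ds$ over embedded curves of period 1 and length $\ell$ per period. The regime includes thin channels at any flux fraction $Q/A\in(0,1)$, and channels of any area at nearly full flux. The height of the channel is not restricted.

We compute $\mathcal E(\ell)$ for every $\ell>1$, and it has a finite limit as $\ell\to\infty$. Thus pumping at nearly full flux costs almost nothing, and the cheap pumps are long meanders of constant width. These conclusions depend on the wall speed used in [3]. They do not apply to the model of [4] (see Section 7.1).

Bending energy is known to arise as a thin limit for plates [6] and for lipid bilayers [7]. Our lower bound works on individual streamlines and uses the splitting of a Hessian along level curves, as in [8].

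For the curve problem, the range without contact belongs to classical elastica theory; see [9] and the related minimality results in [10,11]. Buckled elasticae in self-contact were computed by Flaherty and Keller [12]. Long embedded curves confined to a disc are studied in [13,14]. The new point here is global minimality among embedded periodic curves beyond first contact. We combine the Modica–Mortola inequality for the tangent angle, used for elasticae in [15], with a sweep of the curve by horizontal lines.

Section 2 states the problem and Section 3 solves the curve problem. Section 4 estimates the flow in a channel of constant width. Section 5 proves the asymptotic formula and the convergence of shapes. Section 6 makes a rigorous comparison at parameter values taken from [3], and Section 7 concludes.

## 2. Fluid problem

### 2.1. Governing equations in the wave frame

Lengths are scaled by the wavelength and velocities by the wave speed. We work on the cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times\mathbb R$, with coordinates $(x,y)$.

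A *loop* is an embedded closed $C^2$ curve $\gamma$ that winds once around $\mathcal C$, oriented in the direction $\mathbf e_1$. A loop has turning number zero, so its tangent angle $\theta$ is a periodic function of arclength, and

$$\int_\gamma\cos\theta\,ds=1,\qquad\int_\gamma\sin\theta\,ds=0.\tag{1}$$

We write $|\gamma|$ for the length, $\kappa=\theta'$ for the curvature, and $B(\gamma)=\int_\gamma\kappa^2ds$. For a real number $c$, we put $c_\pm=\max(\pm c,0)$.

A *channel* $\Omega$ is the region between two disjoint loops, a lower wall $\Gamma^-$ and an upper wall $\Gamma^+$. Let $\boldsymbol\nu$ be the outer normal and $\boldsymbol\tau=(-\nu_2,\nu_1)$. After rescaling the pressure, the system in [3, Eq. (8)] reads

$$Re\,(\mathbf u\cdot\nabla)\mathbf u-\Delta\mathbf u+\nabla p=0,\quad\nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad\mathbf u=\pm\boldsymbol\tau\quad\text{on }\Gamma^\pm,\tag{2}$$

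with $\mathbf u$ and $p$ periodic. We allow $Re=0$. A *pump* is a channel together with a weak solution $\mathbf u\in H^1(\Omega)$ of (2). Such solutions are smooth inside $\Omega$. We do not assume that they are unique.

### 2.2. Flux and power

With $D(\mathbf u)=\nabla\mathbf u+(\nabla\mathbf u)^T$, define

$$A=|\Omega|,\qquad Q=\int_\Omega(\mathbf u+\mathbf e_1)\cdot\mathbf e_1,\qquad q=A-Q,\qquad W=\frac12\int_\Omega|D(\mathbf u)|^2.$$

In the notation of [3], $W=Re\,J=50\,J_{\rm scaled}$.

**Lemma 1.** *There is $\psi\in H^2(\Omega)$ with $\mathbf u=(-\psi_y,\psi_x)$, $\psi=0$ on $\Gamma^-$, $\psi=q$ on $\Gamma^+$, and $\nabla\psi=\pm\boldsymbol\nu$ on $\Gamma^\pm$. With $\omega=\Delta\psi$,*

$$W=\int_\Omega|\nabla\mathbf u|^2=\int_\Omega\omega^2.\tag{3}$$

**Proof.** The velocity is tangent to the walls, so it has a single-valued stream function that is constant on each wall. Normalize it to vanish on $\Gamma^-$. Since $\int_{\Gamma^+}\nu_2=1$, its value on $\Gamma^+$ is $\int_\Omega\psi_y=A-Q$.

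Next, $\frac12|D(\mathbf u)|^2=|\nabla\mathbf u|^2-2\det\nabla\mathbf u$ and $\omega^2=|\nabla\mathbf u|^2+2\det\nabla\mathbf u$. Finally,

$$2\int_\Omega\det\nabla\mathbf u=\int_{\partial\Omega}(u_1\,du_2-u_2\,du_1)$$

is the total turning of the walls, which is zero. □

### 2.3. The minimization problem

Let $W_*(A,Q,Re)$ be the infimum of $W$ over all pumps with area $A$, flux $Q$ and Reynolds number $Re$. This is problem (12) of [3], with the unspecified large hold-all domain taken to be all of $\mathcal C$. Bounded hold-all domains are discussed in Remark 2.

The limiting problem is

$$\mathcal E(\ell)=\inf\{B(\gamma):\ \gamma\text{ is a loop},\ |\gamma|=\ell\},\qquad\ell>1.\tag{4}$$

We will need the following constant, familiar from the theory of elastic graphs [16]:

$$\beta=\int_{-\pi/2}^{\pi/2}\sqrt{\cos\theta}\,d\theta,\qquad2\beta^2=\frac{64\pi^3}{\Gamma(1/4)^4}=11.48\ldots$$

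## 3. Bending energy of embedded periodic curves

### 3.1. The candidate curves

For $a\in(0,\pi)$, $\lambda>0$ and $\mu\ge0$, put

$$F(\theta)=\lambda(\cos\theta-\cos a)+\mu(\cos\theta)_+.\tag{5}$$

We impose the conditions

$$2\int_{-a}^a\frac{d\theta}{\sqrt F}=\ell,\qquad2\int_{-a}^a\frac{\cos\theta}{\sqrt F}\,d\theta=1,\qquad\varrho:=\int_{-a}^a\frac{(\cos\theta)_+}{\sqrt F}\,d\theta\le1,\qquad\mu(1-\varrho)=0.\tag{6}$$

If $a\le\pi/2$, they force $\varrho=1/2$ and $\mu=0$. Hence $F$ always has simple zeros at $\pm a$.

Let $\gamma_\ell$ be the curve whose tangent angle moves monotonically from $a$ to $-a$ and back, without pausing, according to $\theta'^2=F(\theta)$. It has length $\ell$, satisfies (1), and has

$$B(\gamma_\ell)=2\int_{-a}^a\sqrt F\,d\theta.$$

It consists of arcs of Euler elasticae. The number $\varrho$ is the width of each of its two lobes, and $\mu$ plays the role of a contact force.

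**Lemma 2.** *For every $\ell>1$, the system (6) has exactly one solution $(a_\ell,\lambda_\ell,\mu_\ell)$. There is $\ell_c>1$ such that $\mu_\ell=0$ exactly when $\ell\le\ell_c$, and $\varrho<1$ exactly when $\ell<\ell_c$. For $\ell\le\ell_c$, with $m=\sin^2(a_\ell/2)$,*

$$\frac1\ell=\frac{2E(m)}{K(m)}-1,\qquad B(\gamma_\ell)=\frac{64}\ell K(m)\big[E(m)-(1-m)K(m)\big],\tag{7}$$

*where $K$ and $E$ are the complete elliptic integrals. Moreover, $B(\gamma_\ell)\to2\beta^2$ as $\ell\to\infty$.*

**Proof.** First let $\mu=0$. The substitution $\sin(\theta/2)=\sqrt m\sin t$ turns the first two equations of (6) into $\sqrt\lambda=4\sqrt2K/\ell$ and the first equation of (7). It also gives the stated energy. Since $E/K$ decreases strictly from 1 to 0, these equations have exactly one solution. Call its lobe width $\varrho_0(\ell)$. This function is continuous and equals $1/2$ near $\ell=1$. It tends to infinity with $\ell$, because then $\lambda\to0$ while $a$ has a limit in $(0,\pi)$.

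Next we find all solutions with $\varrho=1$. They have $a>\pi/2$. Put $b=-\cos a$, $\eta=\lambda b$, $\lambda_1=\lambda+\mu$, and

$$I_k(b)=\int_0^1\frac{z^k\,dz}{\sqrt{(1-z)(1-b^2z^2)}}.$$

Substituting $\cos\theta=-bz$ for $|\theta|>\pi/2$, we reduce (6) to

$$\sqrt\eta=4b^2I_1,\qquad\int_{-\pi/2}^{\pi/2}\frac{\cos\theta\,d\theta}{\sqrt{\eta+\lambda_1\cos\theta}}=1,\qquad\ell=\frac{I_0}{bI_1}+2\int_{-\pi/2}^{\pi/2}\frac{d\theta}{\sqrt{\eta+\lambda_1\cos\theta}}.\tag{8}$$

By the first equation, $\eta$ and $\lambda=\eta/b$ increase strictly from 0 to $\infty$ as $b$ runs through $(0,1)$. By the second, $\lambda_1$ decreases strictly from $\beta^2$ to 0 as $\eta$ goes from 0 to 4. Hence $\mu=\lambda_1-\lambda$ is nonnegative exactly on an interval $(0,b_c]$, and it vanishes only at $b_c$.

We claim that $\ell$ decreases strictly on this interval. Recall that multiplying a weight by an increasing function of a variable raises the mean of that variable. This shows that $I_1/I_0$, which is a mean of $z$, increases with $b$. By the second equation of (8), the last integral in (8) is the reciprocal of the mean of $\cos\theta$ for the weight $(\eta/\lambda_1+\cos\theta)^{-1/2}$. That mean increases with $\eta/\lambda_1$, and hence with $b$. So $\ell$ decreases from $\infty$ to a value $\ell_c$.

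Thus there is one solution with $\varrho=1$ for each $\ell\ge\ell_c$, and none for $\ell<\ell_c$. In particular, $\varrho_0(\ell)=1$ only at $\ell_c$. Therefore $\varrho_0<1$ below $\ell_c$ and $\varrho_0>1$ above it. This proves existence and uniqueness.

As $\ell\to\infty$, we have $b\to0$, $\lambda\to0$ and $\lambda_1\to\beta^2$. So $2\int_{-a}^a\sqrt F\to2\beta^2$. □

### 3.2. Preliminary estimates

**Lemma 3 (stretching).** *Let $\gamma_n$ be loops with bounded bending energy. Suppose that $|\gamma_n|$ and $\ell_n$ both tend to $\ell\in(1,\infty)$. Then there are $\zeta_n\to1$ such that, for large $n$, the image of $\gamma_n$ under $(x,y)\mapsto(x,\zeta_ny)$ has length $\ell_n$. Consequently $\mathcal E$ is continuous on $(1,\infty)$.*

**Proof.** For $\zeta\in[\frac12,2]$, the derivative of the length with respect to $\zeta$ is at least $\frac12\int_{\gamma_n}\sin^2\theta\,ds$. This is bounded away from zero. Otherwise the angles, which are bounded in $H^1$ modulo $2\pi$, would converge uniformly along a subsequence to a constant multiple of $\pi$. That contradicts (1), since $\ell>1$. The first assertion follows.

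Stretching changes $B$ by a factor $1+O(|\zeta-1|)$. Applying it to a fixed loop gives upper semicontinuity of $\mathcal E$. Applying it to near-minimizers gives lower semicontinuity. □

Call a smooth loop *generic* if its height $y$ has nondegenerate critical points with distinct critical values. Such loops are dense in the $C^2$ topology, and stretching preserves them. The next lemma extracts what we need from embeddedness.

**Lemma 4 (sweeping).** *For a generic loop there are $\sigma_0\in(0,\pi/2]$ and a function $V:\gamma\to[0,1]$ such that*

$$\int_\gamma V\,ds\le1,\qquad\int_\gamma\Phi(V)\,\kappa_-\,ds\ge\int_{-\sigma_0}^{\sigma_0}\Phi(\cos\theta)\,d\theta\tag{9}$$

*for every continuous $\Phi\ge0$. If $\sigma_0=\pi/2$, then $\max\theta-\min\theta\ge\pi$. If $\sigma_0<\pi/2$, then $V\ge\cos\sigma_0$ almost everywhere, $|\gamma|\cos\sigma_0<1$, and (9) also holds with $\kappa_+$ in place of $\kappa_-$.*

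**Proof.** Fix a regular height $y$ between the lowest and highest points of $\gamma$. Each component of the part of $\gamma$ above this height is an arc that cuts a topological disc out of the upper half-cylinder. The disc rests on a horizontal interval, which we call its *base*. These discs are nested or disjoint. Call an arc *outer* if its disc is maximal, and let $d(y)\le1$ be the total length of the bases of the outer arcs.

The rest of the half-cylinder belongs to the region above $\gamma$, which lies to the left of $\gamma$. So every outer arc starts upward at the left end of its base and finishes downward at the right end. At each of these endpoints, let $\vartheta\in(0,\pi)$ be the unsigned angle between the tangent and $\mathbf e_1$. Define

$$2\sigma(y)=\max_{\text{left ends}}\vartheta+\max_{\text{right ends}}\vartheta.$$

Now lower $y$ from the top of $\gamma$, where $\sigma=d=0$. Stop as soon as $\sigma$ reaches $\pi/2$, or else at the bottom of $\gamma$. The collection of outer endpoints can change in only three ways:

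1. A new outer arc appears at a local maximum.
2. A gap between bases closes at a local minimum.
3. An outer endpoint meets, at a local minimum, an endpoint lying inside its own base.

In the first two cases the tangent at the critical point is $\mathbf e_1$. The endpoints that appear or disappear have $\vartheta\to0$, so $\sigma$ and $d$ are continuous. In the third case the tangent is $-\mathbf e_1$. Then $\vartheta\to\pi$, and the sweep has stopped by that height.

Let $\sigma_0$ be the maximum of $\sigma$ during the sweep. Set $V=\cos\sigma(y)$ at the outer endpoints of each swept height, and $V=0$ elsewhere.

Along either kind of endpoint we have $ds=|dy|/\sin\vartheta$ and $\kappa\,ds=\vartheta'(y)\,|dy|$. In particular, $\sigma$ and $d$ are absolutely continuous during the sweep. Also $-d'=\sum\cot\vartheta$, where the sum is over the outer endpoints. The two angles of an outer arc have mean at most $\sigma\le\pi/2$, so

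$$\cot\vartheta_1+\cot\vartheta_2=\frac{\cos\frac{\vartheta_1+\vartheta_2}2}{\cos\frac{\vartheta_1-\vartheta_2}2}\Big(\frac1{\sin\vartheta_1}+\frac1{\sin\vartheta_2}\Big)\ge\cos\sigma\,\Big(\frac1{\sin\vartheta_1}+\frac1{\sin\vartheta_2}\Big).$$

Summing and integrating in $y$ gives $\int V\,ds\le1$.

Next, $2(\sigma')_\pm\le\sum(\vartheta')_\pm$ almost everywhere. Therefore

$$\int_\gamma\Phi(V)\,\kappa_\pm\,ds\ge2\int\Phi(\cos\sigma)\,(\sigma')_\pm\,dy.\tag{10}$$

As $y$ increases from a maximum point of $\sigma$ to the top, $\sigma$ falls from $\sigma_0$ to 0. This proves (9).

If $\sigma_0=\pi/2$, then at the stopping height two tangents are opposite. So $\theta$ oscillates by at least $\pi$.

If $\sigma_0<\pi/2$, the sweep reaches the bottom. Outer arcs have then merged only with each other, and the last one is all of $\gamma$. Hence all but finitely many points of $\gamma$ have been outer endpoints, and $V\ge\cos\sigma_0$ there. The inequality is strict near the top, so $|\gamma|\cos\sigma_0<\int V\,ds\le1$. Finally, $\sigma=0$ at the bottom, so (10) gives the estimate for $\kappa_+$. □

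Fix $\ell>1$. For $a\in I=(\arccos(1/\ell),\pi]$ and $F$ as in (5), define

$$\mathcal G(a,\lambda,\mu)=4\int_{-a}^a\sqrt F\,d\theta-\lambda(1-\ell\cos a)-2\mu,\qquad g(a)=\max_{\lambda,\mu\ge0}\mathcal G(a,\lambda,\mu).$$

In this maximum, $\mu$ is held at zero unless both $\ell>\ell_c$ and $a>\pi/2$.

**Lemma 5.** *The maximizer $(\lambda(a),\mu(a))$ is unique and continuous on $I$, and $\lambda(a)>0$. The function $g$ is continuous, tends to infinity at the left end of $I$, and attains its minimum only at $a_\ell$. There the maximizer is $(\lambda_\ell,\mu_\ell)$, and $g(a_\ell)=B(\gamma_\ell)$.*

**Proof.** The function $\mathcal G$ is strictly concave in the free multipliers and tends to $-\infty$ as they grow, locally uniformly in $a$. Its derivative in $\lambda$ is $+\infty$ at $\lambda=0$. This gives the first assertion, except for continuity at $a=\pi/2$ when $\ell>\ell_c$.

As $a\downarrow\pi/2$, the maximizers tend to the unique maximizer $(4\beta^2,0)$ of $4\beta\sqrt{\lambda+\mu}-\lambda-2\mu$. There $\partial_\mu\mathcal G=-1$. So $\mu(a)=0$ near $\pi/2$, and continuity follows.

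By the envelope theorem, $g$ is $C^1$ in the interior of $I$, with

$$g'(a)=\lambda\sin a\,\Big(2\int_{-a}^aF^{-1/2}d\theta-\ell\Big).$$

This is positive near $\pi$, since the integral diverges as $a\to\pi$. Taking $\mu=0$ shows that

$$g(a)\ge\frac4{1-\ell\cos a}\Big(\int_{-a}^a\sqrt{\cos\theta-\cos a}\,d\theta\Big)^2,$$

which tends to infinity at the left end of $I$.

So the minimum is attained, and only at interior points. At such a point, $g'=0$ and $\partial_\lambda\mathcal G=0$ are equivalent to the first two equations of (6). If $\ell\le\ell_c$, then $\mu=0$ and these equations identify the point. If $\ell>\ell_c$, the remaining conditions of (6) follow from optimality in $\mu$ when $a>\pi/2$, and hold automatically otherwise. Lemma 2 then identifies the point. Finally, $\lambda\partial_\lambda\mathcal G+\mu\partial_\mu\mathcal G=0$ gives $g=2\int_{-a}^a\sqrt F$. □

### 3.3. The optimal curve

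**Theorem 1.** *For every $\ell>1$ we have $\mathcal E(\ell)=B(\gamma_\ell)$. In particular, $\mathcal E$ is given by (7) for $\ell\le\ell_c$, and*

$$\mathcal E(\infty):=\lim_{\ell\to\infty}\mathcal E(\ell)=2\beta^2.$$

*If loops $\gamma_n$ satisfy $|\gamma_n|\to\ell\in(1,\infty)$ and $B(\gamma_n)\to\mathcal E(\ell)$, then $\gamma_n\to\gamma_\ell$ in $C^1$, up to translations and reparametrization.*

**Proof.** *Upper bound.* Put the highest point of $\gamma_\ell$ on $x=0$. The descending half is a graph $x=X(y)$ from $x=0$ to $x=1/2$, and the ascending half is its mirror image in $x=1/2$. If $a_\ell\le\pi/2$, then $X$ is monotone. Otherwise $x$ moves monotonically between the successive values $0$, $\varrho/2$, $(1-\varrho)/2$ and $1/2$.

Thus $0\le X\le1/2$. The curve is embedded for $\ell<\ell_c$, and it touches itself without crossing for $\ell\ge\ell_c$. Replace $X$ by $(1-\varepsilon)X+\varepsilon/4$, close the gaps at the top and bottom with horizontal segments, and mollify. This gives smooth loops whose lengths and energies tend to those of $\gamma_\ell$. By Lemma 3, $\mathcal E(\ell)\le B(\gamma_\ell)$.

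*Lower bound.* By density and Lemma 3, it suffices to consider a generic loop $\gamma$ of length $\ell$. By Lemma 5, it suffices to show that $B(\gamma)\ge g(a)$ for some $a\in I$.

If $\ell>\ell_c$, apply Lemma 4 to $\gamma$ and to its reflection in the $x$-axis. Suppose first that one of the two sweeps has $\sigma_0<\pi/2$. Take $a=\sigma_0$ and $Z=\lambda(a)(V-\cos a)\ge0$. Then

$$B(\gamma)\ge2\int_\gamma|\kappa|\sqrt Z\,ds-\int_\gamma Z\,ds\ge g(a).$$

Suppose next that both sweeps have $\sigma_0=\pi/2$. Let $V$ be the function from the first sweep where $\kappa<0$, and the function from the second elsewhere. Reflection reverses the sign of $\kappa$, so

$$\int_\gamma V\,ds\le2,\qquad\int_\gamma\Phi(V)\,|\kappa|\,ds\ge2\int_{-\pi/2}^{\pi/2}\Phi(\cos\theta)\,d\theta.\tag{11}$$

We treat this case together with the case $\ell\le\ell_c$, in which we put $V=0$ and do not need (11).

Let $\alpha$ be the midpoint of the range of $\theta$, and set

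$$a=\min\{\tfrac12(\max\theta-\min\theta),\ \pi\},\qquad c=\cos(\theta-\alpha)\ge\cos a.$$

By (1), $\ell\cos a<\int_\gamma c\,ds=\cos\alpha\le1$, so $a\in I$. Take $(\lambda,\mu)=(\lambda(a),\mu(a))$ and put

$$\eta=-\lambda\cos a,\qquad Z=\eta+\lambda c+\mu V\ge0.$$

If $\mu=0$, let $\Phi=0$. If $\mu>0$, then $\eta>0$, and we let

$$\Phi(v)=\frac\mu{\lambda+\mu}\Big(\sqrt{\eta+(\lambda+\mu)v}-\sqrt\eta\Big).$$

For $\mu>0$, the derivative of $\sqrt{\eta+\lambda c+\mu v}-\Phi(v)$ in $v$ has the sign of $v-c$. So on $v\ge0$ this function is smallest exactly at $v=c_+$. In both cases we can therefore write

$$\sqrt Z=\Lambda(c)+\Phi(V)+\delta,\qquad\Lambda(c):=\sqrt{\eta+\lambda c+\mu c_+}-\Phi(c_+)\ge0,\qquad\delta\ge0.\tag{12}$$

The periodic function $\theta-\alpha$ takes every value in $(-a,a)$ at least twice. Together with (11), this gives

$$\int_\gamma\big(\Lambda(c)+\Phi(V)\big)|\kappa|\,ds\ge2\int_{-a}^a\sqrt F\,d\theta.$$

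Also $\int_\gamma Z\,ds\le\lambda(\cos\alpha-\ell\cos a)+2\mu$. Integrating the identity $\kappa^2=(|\kappa|-\sqrt Z)^2+2|\kappa|\sqrt Z-Z$, we obtain

$$B(\gamma)\ge g(a)+\int_\gamma(|\kappa|-\sqrt Z)^2ds+2\int_\gamma\delta\,|\kappa|\,ds+\lambda(1-\cos\alpha).\tag{13}$$

This proves the lower bound.

*Convergence.* As before, we may assume that the $\gamma_n$ are generic and have length $\ell$. The corresponding $a_n$ satisfy $g(a_n)\to\min g$. By Lemma 5, $a_n\to a_\ell$ and the multipliers converge. If $\ell>\ell_c$, then $a_\ell>\pi/2$, so both sweeps reach $\pi/2$ for large $n$. Thus (13) applies in every case, and its last three terms tend to zero.

After adding multiples of $2\pi$ to the angles, we have $\alpha_n\to0$, $|\kappa_n|-\sqrt{Z_n}\to0$ in $L^2$, and $\int\delta_n\sqrt{Z_n}\,ds\to0$. If $\mu_\ell>0$, the continuous function $\delta\sqrt Z$ of $(c,V)$ vanishes only when $V=c_+$. Hence $V_n-(c_n)_+\to0$ in measure. It follows, whether or not $\mu_\ell>0$, that $Z_n-F(\theta_n)\to0$ in measure, where $F$ now has the parameters of $\gamma_\ell$.

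A subsequence of $\theta_n$ converges uniformly and weakly in $H^1$. The limit has range $[-a_\ell,a_\ell]$ and satisfies $|\theta'|\le\sqrt{F(\theta)}$. Under this speed limit, going from $a_\ell$ to $-a_\ell$ and back takes length at least $2\int F^{-1/2}=\ell$. Equality must hold, so the limit is the tangent angle of $\gamma_\ell$, up to a shift. □

**Remark 1 (Numerical values).** The curve $\gamma_\ell$ begins to overhang at $\ell\approx2.19$, where $\mathcal E=4\beta^2\approx22.97$. Evaluating (8) gives $\ell_c\approx6.6$, with amplitude $a\approx118^\circ$ and $\mathcal E\approx13.4$. Beyond contact the amplitude decreases again toward $90^\circ$. These decimal values are not used in the proofs.

## 4. Flow in a channel of constant width

Let $\gamma$ be a smooth loop of length $L$, with tangent $\mathbf T$, left normal $\mathbf N$, and $|\kappa|\le\kappa_0$. Its *tube* of width $h$ is

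$$\Omega=\{\gamma(s)+r\mathbf N(s):\ |r|<h/2\}.$$

We assume that $j_0=1-\kappa_0h/2>0$ and that the closed tube is embedded. The Jacobian of the coordinates $(s,r)$ is $j=1-\kappa r\in[j_0,2-j_0]$, and the area is $hL$. With norms taken in $L^2(\gamma)$, define

$$P=\frac h\pi\sqrt{\frac{2-j_0}{j_0}},\qquad R_1=P\Big(\frac{h\|\kappa^2\|^2}{j_0^3}+\frac{h\|\kappa'\|^2}{j_0^5}\Big)^{1/2},$$

$$R_2=\frac{Re\,h^{5/2}\|\kappa'\|}{16\,j_0^{3/2}},\qquad R_3=\frac{Re\,\kappa_0P^2}{2j_0}.$$

**Lemma 6.** *Suppose that $R_3<1$, and let $R=(R_1+R_2)/(1-R_3)$. Every solution of (2) in the tube satisfies $\|\nabla(\mathbf u+\mathbf T)\|_{L^2(\Omega)}\le R$, and*

$$W\le\frac{hB(\gamma)}{j_0}+2R_1R+R^2,\qquad|q-h|\le R\Big(\frac{h^3}{12j_0L}\Big)^{1/2}.\tag{14}$$

**Proof.** The field $\mathbf U=-\mathbf T(s)$ has stream function $r+h/2$ and satisfies the boundary conditions. So $\mathbf w=\mathbf u-\mathbf U$ is divergence free and vanishes on the walls. Poincaré's inequality on cross-sections gives $\|\mathbf w\|\le P\|\nabla\mathbf w\|$. Testing (2) with $\mathbf w$ yields

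$$\|\nabla\mathbf w\|^2=-\int_\Omega\nabla\mathbf U:\nabla\mathbf w-Re\int_\Omega[(\mathbf U\cdot\nabla)\mathbf U]\cdot\mathbf w-Re\int_\Omega[(\mathbf w\cdot\nabla)\mathbf U]\cdot\mathbf w.$$

The vorticity of $\mathbf U$ is $-\kappa/j$, so $|\Delta\mathbf U|^2=\kappa^4/j^4+\kappa'^2/j^6$. Hence the first term is at most $R_1\|\nabla\mathbf w\|$ in absolute value.

For the second term we use

$$(\mathbf U\cdot\nabla)\mathbf U=\frac\kappa j\mathbf N=-\nabla\log j-\frac{r\kappa'}{j^2}\mathbf T.$$

The gradient contributes nothing, so the term equals $Re\iint\kappa'\,(r/j)\,\mathbf w\cdot\mathbf T\,dr\,ds$. The function $r/j$ has a primitive in $r$ bounded by $h^2/(16j_0)$. Integrating by parts in $r$ bounds the term by $R_2\|\nabla\mathbf w\|$.

The last integrand has modulus $|\kappa(\mathbf w\cdot\mathbf T)(\mathbf w\cdot\mathbf N)|/j\le\kappa_0|\mathbf w|^2/(2j_0)$. So the third term is at most $R_3\|\nabla\mathbf w\|^2$, and $\|\nabla\mathbf w\|\le R$ follows.

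Since $\|\nabla\mathbf U\|^2=\iint\kappa^2/j\,dr\,ds$, expanding (3) gives the bound on $W$. On every cross-section,

$$(q-h)^2=\Big(\int\mathbf w\cdot\mathbf T\,dr\Big)^2\le\frac{h^3}{12}\int|\partial_r\mathbf w|^2dr.$$

Integrating in $s$ gives the bound on $q$. □

The next lemma lets us meet the flux constraint exactly.

**Lemma 7.** *Let a family of tubes depend continuously, in the smooth topology, on $t\in[0,1]$, with $R_3<1$ throughout. Suppose that all solutions have $q<q_0$ at one end of the family and $q>q_0$ at the other. Then some tube in the family carries a solution with $q=q_0$.*

**Proof.** In the coordinates $(s/L,r/h)$, the stream function $\chi$ of $\mathbf w$ belongs to a fixed closed subspace of $H^2$. Solving the Stokes problem with force $-Re\,(\mathbf u\cdot\nabla)\mathbf u$ puts (2) in the form $\chi=\mathcal T(t,Re,\chi)$. The map $\mathcal T$ is continuous. It is compact because $H^1$ embeds compactly in $L^4$, and at $Re=0$ it does not depend on $\chi$.

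Lemma 6 bounds all fixed points, for all $t$ and all Reynolds numbers up to the given one. Hence the Leray–Schauder degree on a large ball is 1. The Leray–Schauder continuation theorem [17] states that, with such a bound and nonzero degree, the fixed points $(t,\chi)$ contain a connected set meeting both $t=0$ and $t=1$. The flux $q$ is continuous on this set, so it takes the value $q_0$. □

## 5. Optimal pumps

### 5.1. Streamlines of a pump with small power

We now consider arbitrary channels. For a pump with $q>0$ and for almost every $t\in(0,1)$, put

$$e(t)=\int_{\{\psi=tq\}}\frac{|\nabla\mathbf u|^2}{|\mathbf u|}\,ds.$$

By (3) and the coarea formula,

$$\int_0^1e(t)\,dt\le W/q.\tag{15}$$

**Lemma 8.** *Consider a sequence of pumps, at arbitrary Reynolds numbers, with $0<q_n<A_n\le A_0$ and $W_n\to0$. After passing to a subsequence, the following holds for almost every $t\in(0,1)$. The level set $\{\psi_n=tq_n\}$ contains a smooth loop $\gamma_{n,t}$. Along any further subsequence on which $e_n(t)$ is bounded,*

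$$\max_{\gamma_{n,t}}\big||\mathbf u_n|-1\big|\to0,\qquad|\gamma_{n,t}|=(1+o(1))\frac{A_n}{q_n},\qquad B(\gamma_{n,t})\le(1+o(1))\,e_n(t).\tag{16}$$

**Proof.** We drop the index $n$. Constants depend only on $A_0$.

*Step 1: the length of the wall.* A bounded subset of $\mathcal C$ of area $S$ has perimeter at least $\min(\sqrt{4\pi S},2)$. Cheeger's inequality therefore gives

$$\|v\|\le C\sqrt A\,\|\nabla v\|\qquad\text{for }v\in H^1_0(\Omega).\tag{17}$$

Taking $v=1-|\mathbf u|$ shows that $\|\mathbf u\|^2=(1+o(1))A$. On the other hand, Green's formula gives

$$\|\mathbf u\|^2=q\,|\Gamma^+|-\int_\Omega\psi\,\omega.$$

Let $\bar\psi$ be the truncation of $\psi$ to $[0,q]$. Applying (17) to $\psi-\bar\psi$ and using (3), we get

$$\Big|\int_\Omega\psi\,\omega\Big|\le q\sqrt{AW}+C\sqrt A\,\|\mathbf u\|\sqrt W=o(A).$$

Hence $|\Gamma^+|=(1+o(1))A/q$.

*Step 2: circulation.* By Sard's theorem, for almost every $t$ the level set is a finite union of smooth closed curves on which $\mathbf u\ne0$. It separates the walls, so one component $\gamma_t$ winds around $\mathcal C$. Integrating $\omega$ between $\gamma_t$ and $\Gamma^+$ shows that $\int_{\gamma_t}|\mathbf u|\,ds$ differs from $|\Gamma^+|$ by at most $\sqrt{AW}$. Thus

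$$\int_{\gamma_t}|\mathbf u|\,ds=(1+o(1))A/q.\tag{18}$$

*Step 3: the speed.* Let $G(v)=\min(|v-1|,1)$ and

$$f(t)=\int_{\{\psi=tq\}}G(|\mathbf u|)\,|\mathbf u|\,ds.$$

The field $G(|\mathbf u|)\nabla\psi$ belongs to $H^1_0(\Omega)$, and its divergence is bounded by $|\omega|+2|\nabla\mathbf u|$. The coarea formula and an integration by parts give

$$\int_0^1f\,dt=\frac1q\int_\Omega G(|\mathbf u|)\nabla\psi\cdot\nabla\bar\psi\le\int_\Omega\big(|\omega|+2|\nabla\mathbf u|\big)\le3\sqrt{AW}\to0.$$

Pass to a subsequence along which $f(t)\to0$ for almost every $t$.

Fix such a $t$, and suppose that $e(t)$ stays bounded. By (18), the minimum of $G(|\mathbf u|)$ on $\gamma_t$ tends to zero. Let $H(v)=\int_1^v\sqrt G$, a strictly increasing function. By the Cauchy–Schwarz inequality, the variation of $H(|\mathbf u|)$ along $\gamma_t$ is at most $\sqrt{e(t)f(t)}$, which tends to zero. So $|\mathbf u|\to1$ uniformly on $\gamma_t$.

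The length estimate now follows from (18). Since $\mathbf u$ is tangent to $\gamma_t$, we have $|\nabla\mathbf u|^2\ge\kappa^2|\mathbf u|^2$ there. This gives the last assertion. □

### 5.2. The least power and the limiting shape

**Theorem 2.** *Let $0<Q_n<A_n\le A_0$ and $Re_n\ge0$. Suppose that $q_n=A_n-Q_n$ satisfies*

$$q_n\to0,\qquad A_n/q_n\to\ell\in(1,\infty],\qquad Re_n\,q_n^2\to0.$$

*Then*

$$\frac{W_*(A_n,Q_n,Re_n)}{q_n}\to\mathcal E(\ell).\tag{19}$$

*Moreover, let $(\Omega_n,\mathbf u_n)$ be pumps with these data and with $W_n/q_n\to\mathcal E(\ell)$. Then streamlines that wind around $\mathcal C$ fill all but a vanishing fraction of $\Omega_n$. If $\ell<\infty$, then after translations the measures $q_n^{-1}\mathbf 1_{\Omega_n}dx\,dy$ converge weakly to arclength on $\gamma_\ell$.*

**Proof.** *Lower bound.* Take pumps with the given data, along a subsequence on which $W_n/q_n$ has a finite limit. Lemma 8 applies. By (16) and the continuity of $\mathcal E$ on $(1,\infty]$,

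$$\liminf_n e_n(t)\ge\mathcal E(\ell)\qquad\text{for almost every }t.\tag{20}$$

Fatou's lemma and (15) give $\lim W_n/q_n\ge\mathcal E(\ell)$. This part uses no assumption on $Re_n$.

*Upper bound.* Fix $\varepsilon>0$. We first choose a one-parameter family of smooth loops with $B\le\mathcal E(\ell)+\varepsilon$.

If $\ell<\infty$, take a nearly optimal smooth loop of length $\ell$ together with its small vertical stretches. Their lengths cover an interval around $\ell$.

If $\ell=\infty$, start from the U-turn with $\theta'^2=\beta^2\cos\theta$ for $|\theta|\le\pi/2$. It has width 1 and energy $\beta^2$. Extend it by vertical rays, mollify its tangent angle, and rescale it to width $1-\varepsilon'$, with $\varepsilon'$ small. Now build a loop as follows:

1. Ascend along $x=0$.
2. Make this turn to reach $x=1-\varepsilon'$.
3. Descend along a monotone graph over the $y$-axis to $x=\varepsilon'$.
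4. Make the reflected turn to reach $x=1$.

The energy of the descent tends to zero as its height grows, so we can arrange $B\le2\beta^2+\varepsilon$. Inserting equal vertical segments into the two strands, at a height where both are straight, gives loops of every larger length with the same energy.

In both families, $\kappa_0$, $\|\kappa\|$ and $\|\kappa'\|$ are bounded, and tubes of a fixed small width are embedded. For some fixed $c\in(0,1)$ and all large $n$, the family covers the lengths

$$(1-c)A_n/q_n\le L\le(1+c)A_n/q_n.$$

Take the tubes of width $h=A_n/L$. They have area $A_n$, and $h$ is comparable to $q_n$. Since $Re_nh^2\to0$, we have $R_3\to0$ and $R_1,R=o(\sqrt h)$. So (14) gives, uniformly in the family,

$$q=(1+o(1))h,\qquad W\le h\big(\mathcal E(\ell)+\varepsilon+o(1)\big).$$

In particular, $q>q_n$ at one end of the family and $q<q_n$ at the other. Lemma 7 provides a pump with $q=q_n$. This proves (19).

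*Nearly optimal pumps.* It suffices to prove the remaining claims along a subsequence of any given subsequence. By (20) and dominated convergence, $(e_n-\mathcal E(\ell))_-\to0$ in $L^1(0,1)$. Then (15) gives $e_n\to\mathcal E(\ell)$ in $L^1$, and we may assume convergence almost everywhere. So (16) holds for almost every $t$.

The area filled by winding streamlines is at least

$$q_n\int_0^1\int_{\gamma_{n,t}}|\mathbf u_n|^{-1}\,ds\,dt.$$

By (16) and Fatou's lemma, this is at least $(1-o(1))A_n$.

Now let $\ell<\infty$. By Theorem 1, each $\gamma_{n,t}$ is $C^1$-close to a translate of $\gamma_\ell$. Two of these loops enclose an area of at most $A_n$, which tends to zero. The region below $\gamma_\ell$ is not invariant under any nontrivial translation of $\mathcal C$, since it has a single highest point. So the translations for different $t$ agree in the limit, and we may take them to be zero.

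For every bounded continuous $\varphi\ge0$, the coarea formula and Fatou's lemma now give

$$\liminf_n\frac1{q_n}\int_{\Omega_n}\varphi\ge\int_{\gamma_\ell}\varphi\,ds.$$

The total masses $A_n/q_n$ converge to $\ell$, so the measures converge weakly. □

**Corollary 1.** *Fix $Re\ge0$. For each flux fraction $\phi\in(0,1)$,*

$$\lim_{A\downarrow0}\frac{W_*(A,\phi A,Re)}A=(1-\phi)\,\mathcal E\Big(\frac1{1-\phi}\Big).$$

*For each area $A>0$,*

$$\lim_{Q\uparrow A}\frac{W_*(A,Q,Re)}{A-Q}=\frac{64\pi^3}{\Gamma(1/4)^4}.$$

By Remark 1, the optimal thin pump begins to overhang at $\phi\approx0.54$, and its lobes touch at $\phi\approx0.85$.

**Remark 2 (Bounded hold-all domains).** For $\ell<\infty$, Theorem 2 holds unchanged in any open horizontal strip containing $\gamma_\ell$. For $\ell=\infty$ our competitors grow tall. However, the order $W_*\asymp q$ persists in a strip of height $5A+C$, with $C$ an absolute constant.

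To see this, take two vertical strands a distance $1/2$ apart, joined by smooth U-turns. Bend both identically, over a bounded length, until they make the angle $\arcsin(5q)$ with the horizontal. Continue them straight, winding around $\mathcal C$, and then bend them back. The strands stay at least $5q/2$ apart, so tubes of width at most $2q$ are embedded. A total length of at most $2A/q$ requires a height of at most $5A+C$. The curvature norms stay bounded, so Lemmas 6 and 7 give $W_*=O(q)$ as above. The lower bound is unaffected by the constraint.

## 6. Comparison with a computed shape

The bag in [3, Fig. 4(a), occlusion index 5] has $A=0.4$, $Q=0.310565$ and $Re=200$. Its reported cost is $J_{\rm scaled}=0.240580$, that is, $W\approx12.03$. The constants in Lemma 6 are good enough to apply at these values.

**Theorem 3.** *If $A=0.4$, $0.310\le Q\le0.311$ and $0\le Re\le200$, then $W_*(A,Q,Re)<3.3$. Equivalently, some pump with these data has $J_{\rm scaled}<0.066$.*

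**Proof.** We use the sine-generated curves from the theory of river meanders [18]:

$$\theta(s)=a\sin\frac{2\pi s}L,\qquad L=\frac1{J_0(a)},\qquad h=\frac{0.4}L,\qquad1.98\le a\le2.02.$$

Here $J_0$ is the Bessel function, so (1) holds. On this interval $J_0$ decreases from $0.2354\ldots$ to $0.2123\ldots$. Thus $4.24<L<4.71$ and $h<0.095$. Also $h>0.094$ at $a=1.98$, and $h<0.085$ at $a=2.02$. We may take $\kappa_0=3$, and then $j_0>0.85$.

We first check that the tube is embedded. The curve has the same symmetries as $\gamma_\ell$. Its leftward travel is

$$\int(\cos\theta)_-\,ds\le\int\Big(|\theta|-\frac\pi2\Big)_+ds=\frac{2L}\pi\Big(\sqrt{a^2-\tfrac{\pi^2}4}-\frac\pi2\arccos\frac\pi{2a}\Big)<0.61.$$

So its lobes have width less than $0.81$. The parallel curves at $r=\pm0.05$ have the same tangent directions and mirror lines, and their lobes have width less than $0.91$. As in the proof of Theorem 1, they are loops. The map $(s,r)\mapsto\gamma+r\mathbf N$ on $|r|<0.05$ has positive Jacobian. Its degree is at most one, because both boundary curves are loops. Hence it is injective.

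Direct integration, using $hL=0.4$, gives

$$hB(\gamma)\le1.8,\qquad h\|\kappa'\|^2\le4,\qquad h\|\kappa^2\|^2\le12.15.$$

Therefore

$$P<0.036,\qquad R_1<0.194,\qquad R_2<0.288,\qquad R_3<0.458,\qquad R<0.89.$$

By (14), every solution has $W<3.3$ and $|q-h|<0.004$. So $q>0.090$ at $a=1.98$, and $q<0.089$ at $a=2.02$. Lemma 7 gives a pump for every $q\in[0.089,0.090]$. □

These channels have height less than $2.5$, and a vertical mirror line cuts each of them in a single segment. They are therefore admissible in the formulation of [3] once the hold-all domain is that tall. The computed bag may well be a local minimizer, which is all that the algorithm of [3] seeks. Its reported power exceeds the global infimum by a factor of more than $3.6$.

## 7. Conclusion

For small wave-frame flux, under the assumptions of Theorem 2, the shape optimization problem of Walker and Shelley reduces to minimizing the bending energy of an embedded periodic curve. That problem has an explicit solution at every length. It gives the least power to leading order and, when $A/q$ has a finite limit, the limiting shape.

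### 7.1. The role of the wall speed

Bonnet, Liu and Veerapaneni [4, Remark 1] observed that under the condition $\mathbf u=\pm\boldsymbol\tau$, a point of a curved wall does not traverse a full wavelength in one period. A wall of length $\ell$ therefore drifts in the laboratory frame, with mean speed $1-1/\ell$. This is exactly the flux fraction $Q/A$ of the limiting meander.

The optimal pump is thus a conveyor. The fluid travels with the walls, and power is spent only where the channel bends. This mechanism offers an explanation of the sinuous optima in [3, Sections 7.1 and 7.4]. The wall speed in [4] is chosen to remove the drift, so Theorems 2 and 3 say nothing about that model.

### 7.2. Open questions

We have not proved that a minimizer exists for fixed $q>0$, nor have we found the sharp constant at full flux in a bounded hold-all domain. The lower bound in Theorem 2 holds at every Reynolds number, but the matching construction needs $Re\,q^2\to0$. It would be interesting to know at what Reynolds number inertia makes the bag cheaper than the meander, if it ever does.
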